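\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\one}{\mathbf{1}}

\title{A combinatorial characterization of bounded memory learning\\ with few relevant variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
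We characterize the memory needed to learn any class of functions of at most $\log n$ variables, placed at unknown positions among $n$ attributes, from uniform examples with random classification noise. The characterization uses a parameter that we call the correlation dimension. Like the SQ dimension, it is defined by pairwise correlations of concepts. With polynomially many samples, either the class can be learned in little more space than a single concept takes, or the optimal memory is $n$ times the correlation dimension, up to an arbitrarily small power of $n$.

The lower bound comes from a simulation that applies to every streaming algorithm on noisy data. If $\kappa$ bits about an example say almost nothing about the target, then $b$ bits of memory can be replaced by about $b/\kappa$ stored examples.
\end{abstract}

\section{Introduction}
The VC dimension of a class tells us how many samples it needs \cite{blumer89}, and the SQ dimension tells us how many statistical queries are needed to learn it weakly \cite{blum94}. Gonen, Lovett and Moshkovitz \cite{glm20} asked for a parameter that does the same for memory. Their candidate is the SQ dimension under nearby distributions. It addresses classes with $\mathrm{poly}(N)$ concepts and points, and the question of whether $N^{o(1)}$ samples and $o(\log^2N)$ bits suffice. On $\pmo^n$ this allows $2^{o(n)}$ samples. For polynomially many samples much less is understood. Lyu, Tal, Wu and Yang \cite{ltwy23} note that a tight characterization is missing, with polynomial gaps already for juntas.

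This paper gives such a characterization for learning in the presence of irrelevant attributes and label noise. Let $\cH$ be an arbitrary class of Boolean functions of $k\le\log n$ variables, and let $\cH[n]$ consist of the members of $\cH$ applied to any $k$ of $n$ attributes. Two algorithms come to mind:
\begin{enumerate}
\item Store $O(\log|\cH|+k\log n)$ examples and pick the concept that fits them best. This takes $O(n(\log|\cH|+k\log n))$ bits, which can be of order $n^2$.
\item Try the $k$-tuples of attributes one after another. This stores no examples, but it uses about $n^k$ samples.
\end{enumerate}
For a large polynomial number of samples, the known lower bounds for such classes are at most $n\cdot\mathrm{polylog}(n)$, and they come from sparse parities \cite{krt17,grt18,gklr21}.

The parameter that determines the answer is easiest to describe when the members of $\cH$ have no low-degree Fourier coefficients. Its basic form is the largest $t$ for which some distribution $\mu$ on $\cH$ satisfies
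\[
\E_{h,h'\sim\mu}\ e^{\,t\langle h,h'\rangle}\le2 .
\]
The full definition (Definition~\ref{def:cd}) also accounts for variables that the learner has already found, and has a degree parameter $\tau$. Writing $D$ for this \emph{correlation dimension}, we prove the following for every $\cH$.
\begin{enumerate}
\item With $n^{\tau+4}$ samples, $O(nD\log^2n+\log|\cH|+\log^2n)$ bits suffice to learn $\cH[n]$.
\item With $n^{\delta\tau}$ samples, for a small $\delta$, at least $n^{1-O(\delta)}D/\mathrm{polylog}(n)$ bits are needed.
\end{enumerate}
The result has two restrictions. The lower bound needs a positive noise rate, although any constant will do. And while the lower bound method is general (Theorem~\ref{thm:general}), we show that it is tight only for the classes $\cH[n]$. A tight characterization for all concept classes remains open.

\subsection{Problem setting}
\paragraph{Learning with classification noise.}
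Fix a constant $\eta\in(0,1/2)$ and let $\beta=1-2\eta$. All constants below may depend on $\eta$ and on nothing else. An example of a target $c:\pmo^n\to\pmo$ is a pair $(x,y)$, where $x$ is uniform and $y$ is $c(x)$ flipped with probability $\eta$ \cite{al88,kearns98}. Thus $\E[y\mid x]=\beta c(x)$. A learner has \emph{error} $\epsilon$ if, for every target in the class, with probability at least $2/3$ it outputs $f:\pmo^n\to\pmo$ with $\Pr_x[f(x)\ne c(x)]\le\epsilon$. For a nonempty class $\cH$ of functions $\pmo^k\to\pmo$ let
\[
\cH[n]=\{x\mapsto h(x_{i_1},\dots,x_{i_k}):\ h\in\cH,\ i_1,\dots,i_k\in[n]\text{ distinct}\}.
\]
Every class of $k$-juntas that is closed under renaming variables has this form.

\paragraph{Bounded memory learning.}
We use the branching program model of \cite{raz16,glm20}. The learner reads $m$ independent examples, one at a time, and keeps a state in $\{0,1\}^b$. The new state is an arbitrary function of the time, the old state and the example, and the hypothesis is an arbitrary function of the last state. A randomized learner is a distribution over deterministic ones. We write $\Mem(\mathcal C,m,\epsilon)$ for the least $b$ with which a class $\mathcal C$ can be learned with error $\epsilon$ from $m$ examples.

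\paragraph{Correlation dimension.}
Let $J\subseteq[k]$ and $\psi:\pmo^J\to[-1,1]$, and let $\tau\ge1$ be an integer. Define $\cH(J,\psi,\tau)$ to be the set of $h\in\cH$ such that every Fourier monomial of $h(x)-\psi(x_J)$ has at least $\tau$ variables outside $J$. One should think of $J$ as the variables found so far; no low-degree statistic reveals another one. Each such $h$ satisfies $\E[h\mid x_J]=\psi$, so the best prediction of $h$ from $x_J$ has error
\[
\err(\psi)=\tfrac12\,\E\,(1-|\psi|).
\]
For $h,h'\in\cH(J,\psi,\tau)$ and $\rho\in\pmo^J$ let $\Cov_\rho(h,h')=\E[h(x)h'(x)\mid x_J=\rho]-\psi(\rho)^2$.

\begin{defn}[Correlation dimension]\label{def:cd}
The dimension $\CD_{\tau,\epsilon}(\cH)$ is the largest real $t$ for which there are $J$ and $\psi$ with $\err(\psi)>\epsilon$, and a distribution $\mu$ on $\cH(J,\psi,\tau)$, such that for independent $h,h'\sim\mu$,
\[
\E\ \exp\big(t\cdot\Cov_\rho(h,h')\big)\le2\qquad\text{for all }\rho\in\pmo^J .
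\]
If $\cH(J,\psi,\tau)$ is empty whenever $\err(\psi)>\epsilon$, the dimension is $0$.
\end{defn}
The dimension does not depend on $n$ or $\eta$, and it is non-increasing in $\tau$.

\subsection{Main results}
\paragraph{The characterization.}
In the next two theorems $n$ is larger than a constant, $1\le k\le\log n$, $\cH$ is any class on $k$ variables, $\tau\ge1$ is an integer, and $\epsilon\in[n^{-1/4},1/4]$ is a power of two. Logarithms are to base $2$.

\begin{thm}\label{thm:upper}
$\Mem(\cH[n],n^{\tau+4},\epsilon)=O\big(n\log^2n\cdot\CD_{\tau,\epsilon}(\cH)+\log|\cH|+\log^2n\big)$.
\end{thm}

\begin{thm}\label{thm:lower}
For every $m$ with $n\le m\le n^{\tau/200}$,
\[
\Mem(\cH[n],m,\epsilon)=\Omega\left(\frac{n\cdot\CD_{\tau,\epsilon}(\cH)}{m^{132/\tau}\,\log^4m}\right).
\]
\end{thm}

Consider a sequence of classes $\cH_n$, each on at most $\log n$ variables, and a fixed $\epsilon$. If for some $\tau$ we have $\CD_{\tau,\epsilon}(\cH_n)=0$ for all large $n$, then polynomially many samples and $O(\log|\cH_n|+\log^2n)$ bits suffice. Otherwise, since $\log|\cH_n|\le n$, letting $\tau\to\infty$ in the two theorems gives the exact exponent of the memory needed with polynomially many samples:
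\[
\lim_{a\to\infty}\ \limsup_{n\to\infty}\ \log_n\Mem(\cH_n[n],n^a,\epsilon)
\;=\;1+\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \log_n\CD_{\tau,\epsilon}(\cH_n).
\]

\begin{example}[Same SQ dimension, different memory]\label{ex:sq}
Let $k=\log n$ be even and let $r\le k/2$. Let $\cH$ consist of the functions $x_1\cdots x_{k/2}\cdot g(x_{k/2+1},\dots,x_{k/2+r})$ with $g$ Boolean. For uniformly random $g,g'$ we have $\E e^{t\langle g,g'\rangle}\le\exp(t^2/2^{r+1})$. Together with Lemma~\ref{lem:range} below, this gives $\CD_{\tau,1/4}(\cH)=\Theta(2^{r/2})$ for all $\tau\le k/2$. Take $\tau=1$ in Theorem~\ref{thm:upper} and $\tau=k/2$ in Theorem~\ref{thm:lower}. For every polynomial $m\ge n^5$, the optimal memory is $n2^{r/2}$ up to polylogarithmic factors. In contrast, for every $r$ the SQ dimension of $\cH[n]$ is $n^{\Theta(\log n)}$, both under the uniform distribution and when maximized over all distributions. Indeed, the class contains all parities of size $k/2$ and spans a space of dimension $n^{O(k)}$.
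\end{example}

\paragraph{A general lower bound.}
Theorem~\ref{thm:lower} is derived from a statement about arbitrary noisy problems. Let $Q$ be a distribution of full support on a finite set $Z$. A target $\theta$ is drawn from a prior on a finite set. Given $\theta$, the examples are independent, with density $1+d_\theta\in[\eta,1/\eta]$ relative to $Q$. Let $K$ be any function of $\theta$, which we call the \emph{key}. For examples $z_1,\dots,z_m$, a set $Y\subseteq[m]$ and weights $\gamma\in[1,1+\eta]^m$, put
\[
L_Y(\theta)=\prod_{i\in Y}\big(1+\gamma_i\,d_\theta(z_i)\big),\qquad L_Y(K)=\E[L_Y(\theta)\mid K].
\]
These are the likelihood ratios of the examples in $Y$ at a slightly lower noise rate.

\begin{thm}\label{thm:general}
Let $C=4000/\eta$, let $m\ge12/\eta^3$ be a power of two, let $\kappa\ge C\log^4m$, and let $T=\max\{1,\lfloor Cb\log^3m/\kappa\rfloor\}$. Suppose that:
\begin{enumerate}
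\item[(a)] For every $\phi:Z\to[0,2^\kappa]$ with $\E_Q\phi\le1$,
\[
\E_K\ \max_{\theta\text{ with key }K}\ |\E_Q[\phi\, d_\theta]|\le m^{-15}.
\]
\item[(b)] For every $\gamma\in[1,1+\eta]^m$,
\[
\E_{z\sim Q^m}\ \max_{|Y|\le T}\ \Pr_K\big[L_Y(K)>m^{10}\big]\le m^{-15}.
\]
\end{enumerate}
Let $U$ be the last state of a deterministic algorithm that has $b$ bits of memory and reads $m$ examples of $\theta$. Then for every assignment of a set of keys $E_u$ to each state $u$,
\[
\Pr[K\in E_U]\le m^{10}\max_u\Pr[K\in E_u]+10/m .
\]
\end{thm}
Condition (a) says that $\kappa$ bits about one example are useless. Condition (b) says that $T$ examples, selected from the stream without knowledge of the key, say little about the key. Neither condition mentions an algorithm. The conclusion is that memory of roughly $\kappa T$ bits is needed.

The noise is used only to handle algorithms that store, for instance, the XOR of many examples. We do not know whether such algorithms can do better on noiseless data.

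\begin{conj}
Theorem~\ref{thm:lower} holds for noiseless labels whenever the dimension is attained with $J=\emptyset$ and $\psi=0$.
\end{conj}

\subsection{Related work}
\paragraph{Memory--sample lower bounds.}
The subject began with \cite{shamir14,svw16} and with Raz's lower bound for parities \cite{raz16}. General criteria in terms of mixing, matrix norms and extractors followed \cite{mm17,raz17,bgy18,grt18}, and were extended to noisy labels in \cite{gklr21}. The criterion of Garg, Raz and Tal \cite{grt18} gives memory $\Omega(\kappa\ell)$ when every submatrix with a $2^{-\kappa}$ fraction of the points and a $2^{-\ell}$ fraction of the concepts is nearly balanced. For $\cH[n]$ it cannot go beyond $\ell=O(k\log n)$, because fixing the relevant variables and one entry of the truth table gives a constant submatrix. Our condition (a) is an extractor condition in their sense. What is new is that $\ell$ is replaced by a statistical sample complexity. Brown, Bun and Smith \cite{bbs22} prove bounds of the form ``example length times sample complexity'' for natural classes, but their bounds decay in inverse proportion to the length of the stream.

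\paragraph{Upper bounds and characterizations.}
Steinhardt, Valiant and Wager \cite{svw16} simulate statistical queries in small memory, and Feldman and Ghazi \cite{fg17} study queries to several examples at once. The paper \cite{glm20} is the closest to ours in its aim. Example~\ref{ex:sq} shows that its parameter, taken up to a polynomial, does not determine the memory when the sample size is polynomial in $n$.

\paragraph{Finding relevant variables.}
Growing a set of relevant variables through low-degree Fourier coefficients is a standard step \cite{mos03}, and $\tau$ plays the role of the leap in \cite{abm23}. Beretta, Harms and Koch \cite{bhk25} show that, for the class of all $k$-juntas, finding the relevant variables takes as many samples as testing, which is far fewer than learning. Theorem~\ref{thm:upper} exploits the same phenomenon for an arbitrary class. The exponential moment in Definition~\ref{def:cd} is the one in the second moment method for testing \cite{is03}. Our converse to that method (Lemma~\ref{lem:test}) is modeled on reverse hypercontractivity \cite{borell82,mos13}.

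\paragraph{Simulation arguments.}
Raz \cite{raz16} replaces a parity learner by one that stores affine subspaces. Splitting a dense distribution into a few fixed coordinates and a nearly uniform remainder is the idea behind presampling \cite{unruh07} and lifting \cite{glmwz16}. Noise is used against read-once branching programs in \cite{fk18}. Our simulation draws on all three, and follows the merging schedule of Munro and Paterson \cite{mp80}.

\subsection{Paper organization}
Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorems~\ref{thm:general} and~\ref{thm:lower}. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Fourier analysis.}
Norms and inner products on the cube refer to the uniform distribution, and $\hat F(A)=\E[F(x)\prod_{i\in A}x_i]$. The Fourier coefficients of a Boolean $k$-junta, and its means on subcubes, are multiples of $2^{-k}$.

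\begin{prop}[Bonami's inequality, see {\cite[Chapter 9]{od14}}]\label{prop:bonami}
For every real function $F$ on a cube and every $\kappa\ge1$, we have $\sum_A\kappa^{-|A|}\hat F(A)^2\le\|F\|_{1+1/\kappa}^2$.
\end{prop}

\paragraph{Positive semidefinite kernels.}
A product of positive semidefinite kernels is positive semidefinite, by Schur's theorem, and such a kernel has nonnegative mean on two i.i.d.\ arguments. Expanding the exponentials gives the following.

\begin{prop}\label{prop:psd}
If $a(h,h')$ and $a'(h,h')$ are positive semidefinite kernels on a finite set and $h,h'$ are i.i.d., then $1+\frac12\E a^2\le\E e^{a}\le\E e^{a+a'}$.
\end{prop}

\begin{lem}\label{lem:range}
Suppose that $\cH$ spans a real vector space of dimension $M$. Then $\CD_{\tau,\epsilon}(\cH)$ is either $0$ or lies in $[\ln2,\sqrt M/\epsilon]$. In particular, it is at most $n^{3/4}$ under the assumptions of Theorems~\ref{thm:upper} and~\ref{thm:lower}.
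\end{lem}

\paragraph{Additional notation.}
From now on $D=\CD_{\tau,\epsilon}(\cH)$. We write $a_+=\max\{a,0\}$.

\section{From bounded correlation dimension to bounded memory learning}\label{sec:upper}

\paragraph{Overview.}
The learner collects relevant variables. As long as some low-degree Fourier coefficient reveals a new one, it needs only counters. When there is no such coefficient, the target comes from one of the sets $\cH(J,\psi,\tau)$. The learner then stores a batch of examples and tests every $k$-tuple of attributes on that batch. The main point is that about $D$ examples suffice for the test. The definition of $D$ only guarantees a large second moment, which could be caused by rare events. We make these events typical by averaging over subsamples.

\paragraph{Averaging over subsamples.}
Let $F$ be a positive function of $N$ examples. Given an array of examples with $N$ rows and $G$ columns, let $\bar F$ be the average of $F$ over the $G^N$ ways to choose one example from each row.

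\begin{lem}\label{lem:average}
Suppose that changing one argument changes $F$ by a factor of at most $R$, and let $G\ge4R^2$. For i.i.d.\ examples from any distribution, $\E[1/\bar F]\le(\E\sqrt F)^{-2}$.
\end{lem}

\paragraph{A test from the second moment.}
Fix $J$, $\psi$ and $\rho\in\pmo^J$. Let $P_{h,\rho}$ be the law of $(x,y)$, where $x\in\pmo^k$ is uniform subject to $x_J=\rho$ and $\E[y\mid x]=\beta h(x)$. Define $Q_\rho$ in the same way with $\E[y\mid x]=\beta\psi(\rho)$.

\begin{lem}\label{lem:test}
Suppose that $\err(\psi)>\epsilon$ and $\cH(J,\psi,\tau)\ne\emptyset$. There are tests $\mathcal T_\rho$, for $\rho\in\pmo^J$, each using $B=O(D\log^2n)$ examples, such that:
\begin{enumerate}
\item For every $\rho$, the test $\mathcal T_\rho$ accepts examples from $Q_\rho$ with probability at most $n^{-k-2}$.
\item For every $h\in\cH(J,\psi,\tau)$ there is $\rho$ such that $\mathcal T_\rho$ rejects examples from $P_{h,\rho}$ with probability at most $n^{-k-2}$.
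\end{enumerate}
The number $B$ does not depend on $J$ or $\psi$.
\end{lem}

\paragraph{Putting it all together.}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\tau\le k+1$, since $D=0$ for all $\tau>k$. The learner keeps a set $V\subseteq[n]$ of relevant variables of the target $c$. It starts with $V=\emptyset$ and repeats the following steps, returning to Step 1 whenever $V$ grows.
\begin{enumerate}
\item Compute $\psi=\E[c\mid x_V]$, one value at a time. If $\err(\psi)\le\epsilon$, output the sign of $\psi$.
\item Compute $\hat c(A)$ for each $A$ with $1\le|A\setminus V|<\tau$, one at a time. If $\hat c(A)\ne0$, add $A$ to $V$.
\item For each $\rho\in\pmo^V$ in turn, store $B$ examples with $x_V=\rho$. Every tuple $I=(i_1,\dots,i_k)$ of distinct attributes that contains $V$ identifies $V$ with $J=\{a:i_a\in V\}$. For each such $I$ with $\cH(J,\psi,\tau)\neq\emptyset$, apply $\mathcal T_\rho$ to the stored pairs $(x_I,y)$. If some $I$ is accepted, compute $\hat c(A)$ for each $A\subseteq I$, and add to $V$ a set $A\not\subseteq V$ with $\hat c(A)\ne0$.
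\end{enumerate}
The computed values are multiples of $2^{-k}\ge1/n$, so they are found exactly, with high probability, by rounding empirical means.

We check that Step 3 enlarges $V$. Write $c(x)=h(x_{I^*})$ with $h\in\cH$. If Step 3 is reached, then $\err(\psi)>\epsilon$ and $h\in\cH(J,\psi,\tau)$ for the set $J$ given by $I^*$. In particular $D>0$. By Lemma~\ref{lem:test}, with high probability some tuple is accepted at some $\rho$. If a tuple $I$ has $\E[c\mid x_I]=\psi$, then the pairs $(x_I,y)$ have law $Q_\rho$. The probability that any such tuple is accepted is at most $2^kn^kn^{-k-2}\le1/n$. Every other tuple contains a set $A$ as required. So the learner stops within $k+1$ iterations, with probability $1-o(1)$.

In one iteration, Steps 1 and 3 use $n^4\mathrm{polylog}(n)$ samples and Step 2 uses $n^{\tau+2}\mathrm{polylog}(n)$. The total is at most $n^{\tau+4}$. Counters and sets of attributes take $O(\log^2n)$ bits. The values of $\psi$ computed so far are stored by naming a member of $\cH[n]$ that is consistent with them, which takes $\log|\cH|+O(\log^2n)$ bits. The batch takes $(n+1)B$ bits and is needed only if $D>0$.
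\end{proof}

\section{From bounded memory learning to bounded correlation dimension}\label{sec:lower}

\paragraph{Overview.}
We run the algorithm on examples from $Q$ and maintain, next to it, a short list $Y$ of past examples. The invariant is that the probability of a state $u$ under the target $\theta$ is approximately at most $\E[\one\{\text{state}=u\}L_Y(\theta)]$. In other words, the algorithm knows no more than the list does.

There are two ways to shorten the list. Suppose that the state and the other listed examples together hold at most $\kappa$ bits about $z_i$. Then $z_i$ can be dropped, because its factor in $L_Y$ averages to nearly $1$ by condition (a). This rule can get stuck: if the state is the XOR of all the examples, then each is determined by the others. The second way uses the noise. A noisy example is a mixture of an example from $Q$ and a slightly less noisy example, so a small random part of the list can be deleted with no error at all. When the first rule is stuck, any such deletion lowers the joint density of the state and the list by a factor $2^\kappa$. As there are only $2^b$ states, the first rule can get stuck only about $b/\kappa$ times before the list is short.

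\paragraph{Shadowing an algorithm by a list.}
Run a deterministic algorithm on independent $z_1,\dots,z_m\sim Q$. A \emph{shadow} of the run is a random sequence of subsets $Y_0=\emptyset,Y_1,\dots,Y_S$ of $[m]$, together with weights in $[1,1+\eta]$ that depend only on the index and the step. Each step is of one of three types, fixed in advance.
\begin{itemize}
\item \emph{Arrival.} The algorithm reads the next example $z_j$, which is independent of everything so far. The index $j$ joins $Y$ with weight $1$. There are $m$ such steps.
\item \emph{Thinning} of a prescribed index $i$, at a prescribed rate $\delta$. If $i\in Y$, a fresh coin removes it with probability $\delta$. The weight $\gamma_i$ is divided by $1-\delta$ in any case.
\item \emph{Drop.} The step comes with a \emph{record}, which is a function of the past that determines the current state and the current set $Y$. For a value $\pi$ of the record, and the set $Y$ that it determines, let
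\[
f_\pi(w)=\frac{\Pr[\text{record}=\pi,\ z_Y=w]}{Q^Y(w)}\le1\qquad(w\in Z^Y).
\]
Let $\bar f_{\pi,i}$ be the average of $f_\pi$ over coordinate $i$ under $Q$. An index $i\in Y$ is \emph{loose} if $f_\pi(z_Y)\le2^\kappa\bar f_{\pi,i}(z_{Y\setminus i})$. The step removes at most one index. That index is chosen as a function of $(\pi,z_Y)$ and must be loose.
\end{itemize}
The target plays no part in this definition or in the next lemma.

\begin{lem}\label{lem:shadow}
Let $m,\kappa,T$ be as in Theorem~\ref{thm:general}. Every deterministic algorithm with $b$ bits of memory has a shadow with $S\le4m^3$ steps and $\Pr[\max_r|Y_r|>T]\le m^{-98}$.
\end{lem}

\paragraph{From a short list to a lower bound.}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the shadow of Lemma~\ref{lem:shadow}, and draw $\theta$ independently of it. Let $U_r$ be the state of the algorithm after step $r$, and let $L_r$ denote $L_{Y_r}$ with the weights at that step. Put $\Gamma=m^{10}$, let $G_r$ be the event $L_r(K)\le\Gamma$, and let $W_r(\theta)=L_r(\theta)\one_{G_r}$. Averaging $W_r$ over the targets with a given key gives at most $\Gamma$. By (b) and Lemma~\ref{lem:shadow}, $\Pr[\neg G_r]\le2m^{-15}$. Each factor $1+\gamma_id_\theta$ lies in $[\eta^2,3/\eta]$, so $L_{r+1}\le AL_r$ with $A=3/\eta^3$.

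Let $P_r(u,\theta)$ be the probability of state $u$ at the same point of the stream when the examples come from $\theta$. Define
\[
M_r(u,\theta)=\E\big[\one\{U_r=u\}\,W_r(\theta)\big],\qquad
e_r=\E_\theta\sum_u\big(P_r(u,\theta)-M_r(u,\theta)\big)_+,
\]
where the first expectation is over the shadow. Then $e_0=0$. We bound $e_{r+1}-e_r$.

\emph{Arrival and thinning.} Let $M'(u,\theta)=\E[\one\{U_{r+1}=u\}L_{r+1}(\theta)\one_{G_r}]$. In an arrival, $P_{r+1}$ and $M'$ are obtained from $P_r$ and $M_r$ by the same Markov kernel, namely reading one example of $\theta$. In a thinning, $P_{r+1}=P_r$ and $M'=M_r$, because
\[
\delta+(1-\delta)\Big(1+\frac{\gamma_i}{1-\delta}\,d_\theta(z_i)\Big)=1+\gamma_id_\theta(z_i).
\]
In both cases $\E_\theta\sum_u(P_{r+1}-M')_+\le e_r$. Hence
\[
e_{r+1}-e_r\le\E\big[L_{r+1}(K)\,\one_{G_r\setminus G_{r+1}}\big]\le A\Gamma\cdot2m^{-15}.
\]

\emph{Drop.} Here $P_{r+1}=P_r$ and $U_{r+1}=U_r$. We have
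\[
W_r-W_{r+1}\le L_r\one_{G_r\setminus G_{r+1}}+(L_r-L_{r+1})\one_{G_{r+1}}.
\]
The first term contributes at most $\Gamma\cdot2m^{-15}$ to $e_{r+1}-e_r$. For the second, fix a record $\pi$, an index $i$ in its set $Y$, and $z_{Y\setminus i}$ with $\bar f_{\pi,i}>0$. Put
\[
\phi(z_i)=\one\{i\text{ is removed}\}\,f_\pi(z_Y)\big/\bar f_{\pi,i}(z_{Y\setminus i}).
\]
Then $\E_Q\phi\le1$, and $\phi\le2^\kappa$ because only loose indices are removed. When $i$ is removed, $W_{r+1}$ is a function $W_{Y\setminus i}(\theta)$ that does not involve $z_i$, and neither does $G_{r+1}$. Therefore
\[
\E\big[\one\{U_r=u\}(L_r-L_{r+1})\one_{G_{r+1}}\big]
=\sum_{\pi\text{ with state }u}\ \sum_{i\in Y}\ \E_{z_{Y\setminus i}\sim Q^{Y\setminus i}}\Big[\bar f_{\pi,i}\,W_{Y\setminus i}(\theta)\,\gamma_i\,\E_Q[\phi\,d_\theta]\Big].
\]
By (a), $\E_\theta\big[W_{Y\setminus i}(\theta)\,|\E_Q[\phi d_\theta]|\big]\le\Gamma m^{-15}$. Also $\gamma_i\le2$ and $\sum_\pi\sum_i\E\bar f_{\pi,i}\le m$. So the second term contributes at most $2m^{-4}$.

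Summing over the steps gives $e_S\le4m^3(2m^{-4}+2Am^{-5})\le10/m$. Finally,
\[
\Pr[K\in E_U]\le e_S+\E\big[\one\{K\in E_{U_S}\}W_S(\theta)\big]\le10/m+\Gamma\max_u\Pr[K\in E_u].\qedhere
\]
\end{proof}

\paragraph{Hiding the relevant variables.}
We now take the parameters of Theorem~\ref{thm:lower}. We may assume $D>0$, and then $200\le\tau\le k\le\log n$. Rounding $m$ up to a power of two changes the claimed bound by a constant factor, so assume that $m$ is a power of two with $n\le m\le2n^{\tau/200}$.

Let $J,\psi,\mu$ attain the dimension. Place the variables of $J$ on fixed attributes, which we also call $J$. Give each of the other variables its own block of $p=\lfloor n/k\rfloor$ further attributes. The key $K$ chooses one attribute from each block, uniformly and independently. The target is $\theta=(K,h)$, with $h\sim\mu$ independent of $K$, and $c_\theta\in\cH[n]$ is $h$ applied to $x_J$ and the chosen attributes. Let $Q$ be the law of $(x,y)$ with $x$ uniform and $\E[y\mid x]=\beta\psi(x_J)$. The examples of $c_\theta$ have density $1+d_\theta\in[\eta,1/\eta]$ relative to $Q$, where
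\[
d_\theta(x,y)=\frac{\beta y\,g_\theta(x)}{1+\beta y\,\psi(x_J)},\qquad g_\theta(x)=c_\theta(x)-\psi(x_J).
\]
Set
\[
\kappa=p\,m^{-32/\tau},\qquad \lambda=\lceil100\log m/\log n\rceil .
\]
For large $n$ we have $\kappa\ge n^{4/5}\ge C\log^4m$ and $\lambda\le\tau$. The next two lemmas verify the conditions of Theorem~\ref{thm:general}.

\begin{lem}\label{lem:extract}
Every $F:\pmo^n\to\mathbb R$ satisfies $\E_K\max_h|\langle F,g_{K,h}\rangle|\le m^{-16}\|F\|_{1+1/\kappa}$, where $h$ ranges over the support of $\mu$. Consequently, condition (a) holds.
\end{lem}

\begin{lem}\label{lem:select}
Condition (b) holds if $T=1$ or $T\le\eta^22^{-\lambda}D$.
\end{lem}

\paragraph{Putting it all together.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a learner with error $\epsilon$ uses
\begin{equation}\label{eq:b}
b\le\frac{\eta^2\,2^{-\lambda}\,\kappa D}{C\log^3m}
\end{equation}
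bits. Fix its randomness so that it succeeds with probability at least $2/3$ for a random $\theta$. By Lemmas~\ref{lem:extract} and~\ref{lem:select}, Theorem~\ref{thm:general} applies.

The number $\err(\psi)$ is the probability of an event on $\pmo^k$. So both it and $\epsilon$ are multiples of $\min\{2^{-k},\epsilon\}\ge1/n$, which gives $\err(\psi)\ge\epsilon+1/n$. Let $F_u$ be the hypothesis output in state $u$. Then $\langle F_u,\psi\rangle\le\E|\psi|\le1-2\epsilon-2/n$. If $F_u$ has error at most $\epsilon$ on $c_\theta$, it follows that $\langle F_u,g_\theta\rangle\ge2/n$. Let $E_u$ be the set of keys with $\max_h|\langle F_u,g_{K,h}\rangle|\ge2/n$. Lemma~\ref{lem:extract} and Markov's inequality give $\Pr[K\in E_u]\le m^{-15}$. Hence the learner succeeds with probability at most $m^{-5}+10/m$, a contradiction.

So \eqref{eq:b} fails. The theorem follows, since $p\ge n/(2\log m)$ and $2^\lambda\le2m^{100/\log n}\le2m^{100/\tau}$.
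\end{proof}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Let $J,\psi,\mu$ be as in Definition~\ref{def:cd}. Since $\Cov_\rho\le1$, the value $t=\ln2$ is admissible. Since $\err(\psi)>\epsilon$, some $\rho$ has $1-\psi(\rho)^2\ge1-|\psi(\rho)|>2\epsilon$. On the subcube $x_J=\rho$, the centered functions $h-\psi(\rho)$ have squared norm $1-\psi(\rho)^2$ and lie in a space of dimension at most $M$. Their second moment operator $\Sigma$ under $\mu$ satisfies
\[
\E\,\Cov_\rho^2=\mathrm{tr}(\Sigma^2)\ge(\mathrm{tr}\,\Sigma)^2/M\ge4\epsilon^2/M.
\]
By Proposition~\ref{prop:psd}, every admissible $t>0$ has $1+2t^2\epsilon^2/M\le2$. Only finitely many pairs $(J,\psi)$ occur, so by compactness the largest $t$ exists. The last claim follows from $M\le2^k\le n$ and $\epsilon\ge n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
First let $N=1$. Scale $F$ so that $\E F=1$; then $F\in[1/R,R]$. Let $v=\Var F$. The identity $1/a=2-a+(a-1)^2/a$ gives $\E[1/\bar F]\le1+Rv/G$. For $a,a'\in[0,R]$ we have $|a-a'|\le2\sqrt R\,|\sqrt a-\sqrt{a'}|$, so $\Var\sqrt F\ge v/(4R)$. Hence
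\[
(\E\sqrt F)^{-2}=\big(1-\Var\sqrt F\big)^{-1}\ge1+\frac v{4R}\ge1+\frac{Rv}G .
\]

Now let $N>1$. Let $H(z)$ be the average of $F(z,\cdot)$ over the choices from rows $2,\dots,N$, and let $a(z)=\E\sqrt{F(z,\cdot)}$. By induction, $\E[1/H(z)]\le a(z)^{-2}$ for each $z$. Fix rows $2,\dots,N$. The values of $H$ are within a factor $R$ of each other, so the case $N=1$ bounds the expectation of $1/\bar F$ over the first row by $(\E_z\sqrt{H(z)})^{-2}$. Let $\nu$ be the distribution of one example, reweighted by $a(z)/\E a$. By Jensen's inequality,
\[
\big(\E_z\sqrt{H(z)}\big)^{-2}=(\E a)^{-2}\Big(\E_{z\sim\nu}\frac{\sqrt{H(z)}}{a(z)}\Big)^{-2}\le(\E a)^{-2}\ \E_{z\sim\nu}\frac{a(z)^2}{H(z)} .
\]
The expectation of the right side over rows $2,\dots,N$ is at most $(\E a)^{-2}=(\E\sqrt F)^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $r=\lceil(2k+8)\log n\rceil+1$ and $N=\lceil4Dr/\beta^2\rceil$. Let $\Lambda_{h,\rho}$ be the density of $P_{h,\rho}^N$ relative to $Q_\rho^N$. It is a product of $N$ factors in $[\eta,1/\eta]$. For a distribution $\mu$ on $\cH(J,\psi,\tau)$ let $\Lambda_{\mu,\rho}=\E_{h\sim\mu}\Lambda_{h,\rho}$. A direct computation in $L_2(Q_\rho^N)$ gives
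\[
\|\Lambda_{\mu,\rho}\|^2=\E_{h,h'\sim\mu}\Big(1+\frac{\beta^2}{1-\beta^2\psi(\rho)^2}\,\Cov_\rho(h,h')\Big)^N .
\]
The base is always positive, and it is at least $\exp(\beta^2\Cov_\rho/2)$ when $\Cov_\rho\ge0$. Since $2D>D$, for every $\mu$ there is $\rho$ with $\E\exp(2D\,\Cov_\rho)>2$. For this $\rho$, Jensen's inequality gives
\[
\|\Lambda_{\mu,\rho}\|^2\ge\E\exp(2Dr\,\Cov_\rho)-1\ge2^r-1\ge n^{2k+8}.
\]

Choose $\mu$ to minimize $X=\sum_\rho\|\Lambda_{\mu,\rho}\|^2$. Then $X\ge n^{2k+8}$. Moving $\mu$ towards any $h\in\cH(J,\psi,\tau)$ cannot decrease $X$, so $\sum_\rho\langle\Lambda_{h,\rho},\Lambda_{\mu,\rho}\rangle\ge X$. There are at most $n$ values of $\rho$. Thus for each $h$ there is $\rho$ such that the mean of $\Lambda_{\mu,\rho}$ under $P_{h,\rho}^N$ is at least $X/n$.

Let $F=\Lambda_{\mu,\rho}^2$, $R=\eta^{-4}$ and $G=\lceil4R^2\rceil$. The test $\mathcal T_\rho$ takes $B=GN$ examples and accepts if $\bar F\ge X^{3/2}$. Under $Q_\rho$ we have $\E\bar F\le X$, so it accepts with probability at most $X^{-1/2}$. Under $P_{h,\rho}$, with $\rho$ chosen for $h$ as above, Lemma~\ref{lem:average} gives $\E[1/\bar F]\le n^2/X^2$. So it rejects with probability at most $n^2X^{-1/2}\le n^{-k-2}$.
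\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
If $T\ge m$, use arrivals only. If $b\le\kappa/2$, follow the arrival of each $j$ by one drop step, whose record consists of the state and $Y$, and which removes $j$ if it is loose. When $Y=\{j\}$ and $j$ is not loose, the record has probability less than $2^{-\kappa}$. This happens at some time with probability at most $m2^{b-\kappa}\le m^{-98}$, and otherwise $|Y|\le1$ throughout.

So assume that $T<m$ and $b>\kappa/2$. Put
\[
l=\log m,\qquad s=\lceil2b/\kappa\rceil,\qquad\delta=\frac{\eta}{2ls},\qquad t=\lceil100\,l/\delta\rceil,\qquad T_0=(l+1)t .
\]
Then $s\le4b/\kappa$, so $T_0\le402\,l^3s/\eta\le T$. In particular $s\le m$.

\emph{The schedule.} After the arrival of $j$, run a \emph{phase} for each dyadic interval $I\subseteq[m]$ of length at least $2$ that ends at $j$, from the shortest to the longest. A phase has $s$ rounds. A round consists of $m+1$ drop steps, followed by one thinning step at rate $\delta$ for each $i\in I$. At any point of a phase, the record consists of the state of the algorithm, the set $Y$ at the start of the phase, and the index removed, if any, in each earlier step of the phase. A drop step removes the smallest loose index in $Y\cap I$. Once a drop step finds no such index, which happens in every round, the remaining drop steps of that round do nothing.

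A phase has at most $3m^2$ steps and there are fewer than $m$ phases, so $S\le4m^3$. Each index is thinned $ls$ times, so its weight stays below $(1-\delta)^{-ls}\le1/(1-\eta/2)\le1+\eta$.

Say that a phase \emph{fails} if it ends with $|Y\cap I|>t$. At any time, the indices that have arrived are covered by at most $l+1$ dyadic intervals, each of which is a singleton or has completed its phase. So $|Y|\le T_0$ up to the end of the first failed phase. It remains to bound the probability that a given phase is the first to fail.

\emph{The density falls in each round.} Consider $\|f_\pi\|_\infty$ as the record $\pi$ grows during the phase. It starts at most $1$. It never increases, because a step only restricts $f_\pi$ to an event, multiplies it by the probability of a coin outcome, or averages it over a coordinate.

Now take the first drop step of a round that finds no loose index in $Y\cap I$. Let $f$ be the density before this step and $f'$ the density after it. Thus $f'$ is $f$ restricted to the points at which no index of $Y\cap I$ is loose. Fix $i\in Y\cap I$ and $z_{Y\setminus i}$. If $\E_{z_i}f'>0$, then $i$ is not loose for some value of $z_i$, and so
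\[
\E_{z_i}f'\le\E_{z_i}f\le2^{-\kappa}\|f\|_\infty .
\]
Therefore, if the thinning steps of the round remove any index, then $\|f_\pi\|_\infty$ falls by a factor of at least $2^\kappa$ during the round.

\emph{Counting records.} In a failed phase, every round begins its thinning steps with $|Y\cap I|>t$. The probability that in some such round the thinning removes nothing is at most $s(1-\delta)^t\le m^{-100}$. Otherwise the final record $\pi$ has $\|f_\pi\|_\infty\le2^{-\kappa s}$, and hence has probability at most $2^{-\kappa s}$. A final record is specified by the state, the initial set $Y$, and the step, if any, at which each member of $Y$ is removed. When $|Y|\le T_0$ there are at most
\[
2^b(m+1)^{T_0}(3m^2+1)^{T_0}\le2^{b+4lT_0}
\]
such records. We have $\kappa s/2\ge b$ and $\kappa s/2\ge2000\,l^4s/\eta\ge4lT_0+100\,l$. So these records have total probability at most $m^{-100}$. Summing over the phases gives $2m^{-99}\le m^{-98}$.
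\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $F_\rho$ be the restriction of $F$ to $x_J=\rho$. The same restriction of $g_{K,h}$ has $2$-norm at most $1$, and its monomials are subsets of $K$ of size at least $\tau$. By Cauchy--Schwarz,
\[
\max_h|\langle F,g_{K,h}\rangle|\le\E_\rho\Big(\sum_{A\subseteq K,\ |A|\ge\tau}\hat F_\rho(A)^2\Big)^{1/2}.
\]
A set $A$ is contained in $K$ with probability at most $p^{-|A|}$. Since $\kappa\le p$, Proposition~\ref{prop:bonami} gives
\[
\E_K\sum_{A\subseteq K,\ |A|\ge\tau}\hat F_\rho(A)^2\le(\kappa/p)^\tau\sum_A\kappa^{-|A|}\hat F_\rho(A)^2\le m^{-32}\|F_\rho\|_{1+1/\kappa}^2 .
\]
The first claim follows by Jensen's inequality, applied to $K$ and then to $\rho$.

Given $\phi$ as in (a), let $F(x)=\frac\beta2(\phi(x,1)-\phi(x,-1))$. Then $\E_Q[\phi d_\theta]=\langle F,g_\theta\rangle$. Under $Q$, each label has probability at least $\eta$ given $x$, so $\|F\|_1\le1/(2\eta)$. Also $\|F\|_\infty\le2^\kappa$. Hence $\E|F|^{1+1/\kappa}\le1/\eta$, and so $\|F\|_{1+1/\kappa}\le1/\eta\le m$.
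\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
If $T=1$, then $L_Y\le3/\eta$ and there is nothing to prove. Assume $T\le\eta^2D'$, where $D'=2^{-\lambda}D$. Condition on the label $y_i$ and on $\rho_i=x_J$ in every example $z_i$. Under $Q$ the other attributes remain uniform and independent. Fix $Y$ with $|Y|\le T$. Call a key \emph{bad} if $L_Y(K)>m^{10}$, and let $B_Y$ be the fraction of bad keys.

\emph{One key.} Fix a key $K$ and a set $O\subseteq K$ with $|O|<\lambda$. Condition also on the values $\xi_i=x_O$ in every example. Let $a_i(h,h')$ be the mean of $g_{K,h}\,g_{K,h'}$ given $x_J=\rho_i$ and $x_O=\xi_i$. Since $|O|<\tau$, each $g_{K,h}$ still has conditional mean zero. Hence
\[
\E\,L_Y(K)^2=\E_{h,h'}\prod_{i\in Y}\big(1+w_i\,a_i(h,h')\big)\le\E_{h,h'}\exp\Big(\sum_{i\in Y}w_i\,a_i(h,h')\Big),
\]
where $w_i=\big(\gamma_i\beta/(1+\beta y_i\psi(\rho_i))\big)^2\le\eta^{-2}$. The inequality uses that each factor is positive, being the mean of a product of positive numbers.

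The kernel $\Cov_{\rho_i}$ is the average of $2^{|O|}$ positive semidefinite kernels, one of which is $a_i$. So $D\,\Cov_{\rho_i}-D'a_i$ is positive semidefinite. By Proposition~\ref{prop:psd} and the choice of $\mu$, we get $\E\exp(D'a_i)\le2$. Since $\sum_iw_i\le D'$, the sum $\sum_iw_ia_i$ is a convex combination of $0$ and the kernels $D'a_i$. By convexity, $\E L_Y(K)^2\le2$. So $K$ is bad with conditional probability at most $2m^{-20}$.

\emph{Many keys.} The moment $\E B_Y^T$ is the probability that $T$ independent random keys are all bad. Reveal these keys one at a time, each together with the values of its attributes in all the examples. The probability that a new key shares at least $\lambda$ attributes with the earlier keys is at most
\[
(kT/p)^\lambda\le n^{-\lambda/5}\le m^{-20},
\]
where we used $T\le D\le n^{3/4}$. If it shares fewer, we apply the previous bound with $O$ the set of shared attributes. Thus each key is bad with probability at most $3m^{-20}$ given the past, and $\E B_Y^T\le(3m^{-20})^T$. There are at most $(m+1)^T$ sets $Y$, so
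\[
\E\max_{|Y|\le T}B_Y\le\Big(\sum_{|Y|\le T}\E B_Y^T\Big)^{1/T}\le3(m+1)m^{-20}\le m^{-15}.\qedhere
\]
\end{proof}

\end{document}
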